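\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\pat}{\mathrm{pat}}
\newcommand{\don}{\mathrm{don}}
\newcommand{\clear}{{\tt CLEAR-ALL}}
\newcommand{\pipe}{{\tt Pipeline}}
\newcommand{\search}{{\tt SEARCH}}
\newcommand{\bO}{\mathsf{O}}
\newcommand{\bA}{\mathsf{A}}
\newcommand{\bB}{\mathsf{B}}
\newcommand{\bAB}{\mathsf{AB}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Kidney exchange with many types:\\ The waiting time of an endless path in the sparse limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
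\maketitle

\begin{abstract}
We study online kidney exchange with one altruistic donor, where patient-donor pairs belong to finitely many types. Type $i$ arrives with probability $\lambda_i$, and a pair of type $i$ can donate to a pair of type $j$ independently with probability $pA_{ij}$. The matrix $A$ is arbitrary, so a patient's characteristics may be correlated in any way with those of her donor.

We show that (1) the expected waiting time can be kept bounded if and only if $(\lambda,A)$ satisfies a strict Hall condition; (2) in that case, once $p$ is small enough in terms of $(\lambda,A)$, the optimal expected waiting time is within an {\em absolute} constant factor of $L/p$, where $L$ is the value of an explicit linear program, and an efficient algorithm achieves this; and (3) in the same regime, no online mechanism gains more than an absolute constant factor, even with cycles of any length or with donors giving before their patients receive. Finally, (4) for ABO blood types, with a type-O altruist and all sixteen pair frequencies bounded below, the optimal expected waiting time is $\Theta(1/p+1/\varepsilon)$ for every $p$, where $\varepsilon>0$ is the smallest surplus of compatible donors over patients. This answers a question of Blum and Mansour.
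\end{abstract}

\section{Introduction}

One altruistic kidney donor can start a chain of transplants that never has to end, since each patient who receives a kidney supplies a donor for the next \cite{Rees09}. Such a chain is a safe way to trade, because no pair gives before it receives. It is also restrictive, because only one donor in the whole market is free to give at any moment. We would like to know how much waiting this restriction costs.

The answer is known when all pairs are alike. Suppose that one pair arrives per time step, and that each donor suits each patient with probability $p$. Then the optimal expected waiting time is $\Theta(1/p)$ \cite{AAGK17}, and Blum and Mansour \cite{BM20} achieve it in linear time. Real pairs are not alike. Blood types rule out some donations entirely, sensitization varies over orders of magnitude, and a patient's type is correlated with her donor's. Blum and Mansour close by observing that blood types can force the queue to grow without bound, and they ask how many O-donors are needed to recover their guarantee.

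In this work we consider every market with finitely many types. Type $i$ has frequency $\lambda_i$, and an edge from type $i$ to type $j$ has probability $pA_{ij}$. Let $L=L(\lambda,A)$ be the value of the following linear program in nonnegative variables $f,x,y$:
\begin{equation}\label{eq:LP}
\min \sum_i (x_i+y_i)\quad\text{s.t.}\quad
\sum_j f_{ij}=\lambda_i,\qquad \sum_i f_{ij}=\lambda_j,\qquad
f_{ij}\le A_{ij}(\lambda_j x_i+\lambda_i y_j).
\end{equation}
Think of $f_{ij}$ as a rate of transplants, and of $x_i/p$ and $y_j/p$ as stocks of donors and of patients. The last constraint says that transplants cannot occur faster than edges appear between the stocks and the arrivals. Nothing in the program asks that the transplants form a path.

Our main result is that this program nevertheless determines the performance of a single chain. Bounded expected waiting time is possible exactly when a strict Hall condition holds. In that case, for all $p$ below a threshold that depends on the market,
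\[
\frac{L}{2p}-\frac12\ \le\ \text{optimal expected waiting time}\ \le\ C\,\frac{L}{p}
\]
(Theorems~\ref{thm:lower}, \ref{thm:unstable} and~\ref{thm:main}). The constant $C$ is independent of the number of types, their frequencies, the matrix $A$, and the slack in the Hall condition. We obtain $C=10^6$ and have not tried to optimize it. The lower bound holds even if donors and patients are matched with no regard to who came with whom. So in the sparse limit, the restriction to a single chain costs only an absolute constant factor.

For blood types we also give a bound that is uniform near the boundary of stability (Theorem~\ref{thm:abo}). Let $\varepsilon$ be the least amount by which the frequency of donors exceeds that of patients in the sets $\{\bO\}$, $\{\bO,\bA\}$, $\{\bO,\bB\}$ and $\{\bO,\bA,\bB\}$. If $\varepsilon>0$, the altruist has type O, and all pair frequencies are bounded below, then the optimal expected waiting time is $\Theta(1/p+1/\varepsilon)$. A surplus of order $p$ is therefore necessary and sufficient for waiting time $O(1/p)$.

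The main difficulty is that different types must wait on different time scales. Take a common type $1$ and a rare type $2$ of frequency $\delta<1/2$, with $A_{11}=1$, $A_{12}=A_{21}=\delta$ and $A_{22}=0$. Here $L\le5$. A rare pair needs about $1/(\delta p)$ arrivals to see a predecessor and a successor, while an average pair may wait only $O(1/p)$ steps. The algorithm must therefore hold back the few common pairs that the rare ones need, and let the others go. In general there are arbitrarily many scales, and the pairs that are held back may themselves be hard to match. In addition, the path must consume every type at its arrival rate, since any persistent bias makes some queue grow linearly.

Our algorithm assembles the path before performing it, choosing the hardest edges first. It passes path fragments through a sequence of stages whose time scales decrease geometrically, and a fragment that a stage does not need passes through without delay. Each stage runs a randomized Depth First Search, tuned so that backtracking does not distort the law of the types on the path it returns. Leftover nodes are removed, at long intervals, by a Hamiltonian path.

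\subsection{Related work}

The closest work is that of Anderson, Ashlagi, Gamarnik and Kanoria \cite{AAGK17} and of Blum and Mansour \cite{BM20}, who treat one type. We borrow two ideas from \cite{BM20}: alternating between old and new nodes to keep edges fresh, and emptying the queue with a Hamiltonian path. Ashlagi, Burq, Jaillet and Manshadi \cite{ABJM19} analyze myopic chains with two types, easy-to-match and hard-to-match, where compatibility depends only on the patient. Their easy type has constant edge probability, which is a different scaling from ours. \"Unver \cite{Unver10} studies dynamic exchange with blood types in a dense graph.

Akbarpour et al.\ \cite{Unpaired} introduce unpaired exchange, in which giving and receiving are separated. In their model its waiting time is close to optimal, and much shorter than that of commonly used algorithms. We use this class of mechanisms as our benchmark. Linear programs that limit match rates by the presence of waiting agents are standard for pairwise matching with abandonment \cite{AS22,ANNS26}. The objective there is reward, and agents may leave unmatched.

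Hall-type stability conditions are known for bipartite matching queues \cite{BGM13}. The cone generated by the cycles of the type graph governs Hamiltonicity in dense static block models \cite{BCB21,Chen25}. Bounds inversely proportional to a slack parameter appear for matching networks in \cite{KAG24}, and our blood-type algorithm uses the max-weight rule of \cite{TE92}. Finding long paths by DFS goes back to \cite{AKS81}; see also \cite{Kriv16}. Our probes use sequential attenuation in the spirit of \cite{Alaei14}.

\section{Model}

A {\em market} consists of types $[K]=\{1,\dots,K\}$, a probability vector $\lambda$ with positive entries, and a nonzero matrix $A\ge0$. Let $p>0$ satisfy $p\max_{ij}A_{ij}\le1$. One node (a patient-donor pair) arrives at each step $t\ge1$, with a type drawn independently from $\lambda$. Given the types, each ordered pair of distinct nodes $u,v$, of types $i,j$, is an edge $u\to v$ independently with probability $pA_{ij}$. The edge means that the donor of $u$ can give to the patient of $v$.

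The altruistic donor is a start node of some fixed type, present at time $0$. An algorithm maintains a directed path from the start node, whose current end we call $v^e$. After each arrival it may extend the path by any number of edges. Nodes on the path are {\em served}. The others are {\em waiting}, and they stay until they are served. The algorithm knows $\lambda$, $A$ and $p$, sees the types and edges of the nodes that have arrived, and may randomize.

A {\em link} is a pair $(i,j)$ with $A_{ij}>0$, and the links form the {\em type graph}. Let $\Gamma(S)$ be the set of out-neighbors of $S\subseteq[K]$ in this graph.

\begin{definition}
A market satisfies the {\em strict Hall condition} if $\lambda(\Gamma(S))>\lambda(S)$ for every nonempty proper subset $S$ of $[K]$.
\end{definition}

\subsection{Evaluation criteria}

Let $q_t$ be the number of waiting patients at the end of step $t$. Then $\sum_{t\le T}q_t$ is the total waiting accumulated in the first $T$ steps.

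\begin{definition}
The {\em expected waiting time} up to time $T$ is $W_T=\frac1T\sum_{t=1}^T\E[q_t]$. We write $\opt$ for the infimum of $\limsup_{T\to\infty} W_T$ over all algorithms.
\end{definition}

\subsection{Unpaired mechanisms}

An {\em unpaired mechanism} has $R\ge0$ altruistic donors. It is also online, but it may perform the transplant along any edge $u\to v$ for which the donor of $u$ is unused and the patient of $v$ is waiting. At time $t$ it has $q_t$ waiting patients and $q_t+R$ unused donors. Any combination of $R$ chains with cycles of any length is an unpaired mechanism. We reserve the word {\em algorithm} for a single chain.

\section{Preliminaries: Flows and layers}

Put $N=1/p$. Through Section~\ref{sec:combined}, asymptotic notation refers to a fixed market, and its hidden constants may depend on the market. Constants written as numerals are absolute. An event holds {\em with overwhelming probability} (w.o.p.) if it fails with probability $N^{-\omega(1)}$.

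A {\em flow} is a nonnegative matrix $f$, supported on the links, whose row and column sums are $\lambda$. Given a link $(i,j)$, a {\em template} is a walk in the type graph that starts at $j$, visits every type, and ends at $i$. For a template $\sigma$, let $\chi_\sigma\in\Z^K$ count its visits to each type.

\begin{lemma}\label{lem:cone}
Assume the strict Hall condition. Then the type graph is strongly connected, and some flow is positive on every link. Moreover, for every link there are a finite set $\mathcal T$ of templates and a constant $\kappa>0$ with the following property. If $z\in\Z^K_{\ge0}$ has a large enough sum $n$ and $\|z/n-\lambda\|_1\le\kappa$, then $z=\sum_{\sigma\in\mathcal T}k_\sigma\chi_\sigma$ with integers $k_\sigma\ge\kappa n$.
\end{lemma}

The proof is in Appendix~\ref{app:cone}. In particular, $0<L<\infty$ under the strict Hall condition.

We will split the edges into independent {\em layers}. Fix shares $\theta_1,\theta_2,\dots$ of sum at most $1$. Independent events of probabilities $\theta_r pA_{ij}$ have a union of probability at most $pA_{ij}$. Hence an algorithm can use its own coins to produce subgraphs of the true graph that are independent given the types, where layer $r$ has edge probabilities $\theta_rpA_{ij}$. To {\em test} an ordered pair of nodes in a layer is to check whether it is an edge of that layer. Our algorithms look at edges only through tests.

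\section{Lower bounds for any algorithm}

We first extend the $0.5/p$ bound of \cite{BM20} to all markets and all unpaired mechanisms.

\begin{theorem}\label{thm:lower}
Every unpaired mechanism with $R$ altruistic donors has $\liminf_T W_T\ge \frac{L}{2p}-\frac R2$.
\end{theorem}

\begin{proof}
Let $X_i(t)$ and $Y_i(t)$ count the unused donors and the waiting patients of type $i$ after step $t$. Call an edge $u\to v$ {\em usable} if the donor of $u$ and the patient of $v$ are both available when the later of the two nodes arrives. Every transplant is along a usable edge. The expected number of usable edges from type $i$ to type $j$ created at step $t+1$ is
\[
pA_{ij}\big(\lambda_j\E[X_i(t)]+\lambda_i\E[Y_j(t)]\big).
\]
Let $Tf_{ij}$ be the expected number of transplants from type $i$ to type $j$ by time $T$. Set $x_i=\frac pT\sum_{t<T}\E[X_i(t)]$ and $y_j=\frac pT\sum_{t<T}\E[Y_j(t)]$. These values satisfy the inequalities in \eqref{eq:LP}, and $\sum_i(x_i+y_i)\le p(2W_T+R)$.

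The equalities in \eqref{eq:LP} hold up to an error of $(\E[q_T]+R)/T$. The queue grows by at most one per step, so $\sum_{t\le T}q_t\ge q_T^2/2$ and $\E[q_T]\le\sqrt{2TW_T}$. If $\liminf W_T$ is finite, the error vanishes along a subsequence that attains it. Any limit point of $(f,x,y)$ along this subsequence is feasible for \eqref{eq:LP}.
\end{proof}

\begin{theorem}\label{thm:unstable}
If the strict Hall condition fails, then every algorithm has $W_T=\Omega(\sqrt T)$.
\end{theorem}

\begin{proof}
Let $S$ violate the condition, and suppose first that $\Gamma(S)\ne S$. Let $Z_t$ be the number of arrivals with type in $S$ minus the number with type in $\Gamma(S)$. On the path, every node with type in $S$, except possibly $v^e$, is followed by a node with type in $\Gamma(S)$. So $q_t\ge Z_t-1$. Since $Z_t$ is a random walk with nonnegative drift whose steps are not identically zero, $\E[q_t]=\Omega(\sqrt t)$.

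If $\Gamma(S)=S$, then a path that enters $S$ never leaves it. Either no node with type in $S$ is served by time $t$, or no other node is served after time $t$. Hence $\E[q_t+q_{2t}]=\Omega(t)$.
\end{proof}

\section{The CLEAR-ALL algorithm with types}

From here through Section~\ref{sec:combined} we assume the strict Hall condition and that $N$ is large. We begin with a typed version of the \clear\ algorithm of \cite{BM20}. It is too slow to be used on its own, and we will call it only rarely.

\clear\ receives a set $U$ of waiting nodes, and uses untested layers $r=1,2,\dots$ of shares $1/(16r^2)$. Let $i$ be the type of $v^e$, fix a link $(i,j)$, and take $\mathcal T$ from Lemma~\ref{lem:cone}. Let $M_0=\lceil c(|U|+N\log^2N)\rceil$, where $c$ is a large constant depending on the market. Attempt $r$ takes place when $M_r=2^rM_0$ new nodes have arrived, and it tests only layer $r$.

The attempt writes the type counts of $U$ and the new nodes as $\sum_\sigma k_\sigma\chi_\sigma$, as in Lemma~\ref{lem:cone}. It assigns $k_\sigma$ nodes of the right type to each position of $\sigma$, and finds a perfect matching from each position to the next. This partitions the nodes into paths that start with type $j$ and end with type $i$. It contracts each path to a vertex, and adds $v^e$ as one more vertex, with artificial random in-edges. Finally it looks for a Hamiltonian cycle, and deletes the edge of the cycle that enters $v^e$. If any step fails, we wait for the next attempt.

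\begin{lemma}\label{lem:clear}
\clear\ stops after $M$ arrivals, where $\E[M^3]=O(M_0^3)$. It returns a path from $v^e$ through all of $U$ and all $M$ new nodes. There is a constant $b$ such that any $b$ consecutive nodes of this path include every type.
\end{lemma}

\begin{proof}
We use two classical facts about random graphs with $k$ vertices and edge probability $\omega(\log k/k)$. With probability $1-o(1)$, a balanced bipartite one has a perfect matching \cite{ER64}, and in a directed one a polynomial-time algorithm finds a Hamiltonian cycle \cite{AV79}.

For large $c$, Lemma~\ref{lem:cone} applies at attempt $r$ except with probability $e^{-\Omega(M_r)}$. The attempt then examines $O(1)$ random graphs, on disjoint sets of pairs. Each has $k=\Theta(M_r)$ vertices and edge probability $\Omega(p/r^2)$. This exceeds $\log k/k$ by a factor $\Omega(\log N)$, uniformly in $r$. So, given the types and the earlier attempts, such an attempt fails with probability at most $1/100$. The first $r$ attempts therefore all fail with probability at most
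\[
100^{-r/2}+\sum_{s>r/2}e^{-\Omega(M_s)}=O(10^{-r}).
\]
As $M_r^3=8^rM_0^3$, the moment bound follows. The last statement holds because the path is a concatenation of templates from $\mathcal T$.
\end{proof}

\section{Pipeline algorithm}

\pipe\ receives $H=\lceil N^{1.01}\rceil$ arrivals and organizes most of them into long paths. It performs no transplants, and it tests a single layer, of share $1/2$. It consists of a sequence of stages, each responsible for the edges along some set of links. We first choose these sets, then describe what each stage should output, and then construct the stage.

\subsection{Ordering the links}

Give each type $i$ an {\em in-port} $i^-$ and an {\em out-port} $i^+$, with $\lambda_{i^-}=\lambda_{i^+}=\lambda_i$. For a set $B$ of ports let $\lambda(B)=\sum_{e\in B}\lambda_e$. Given a flow $f$, we view a link $(i,j)$ as an edge of weight $f_{ij}$ between $i^+$ and $j^-$. The total weight at a port $e$ is then $\lambda_e$.

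We will partition the links into a sequence of {\em rounds}. When a round is understood, $g_e$ denotes the weight at $e$ of the links in this round and later rounds, and $g'_e$ denotes the weight at $e$ of the links in later rounds only. The point of the next lemma is that hard links can be handled first without leaving any port with a small positive fraction of its weight. Such a remainder would be slow to match.

\begin{lemma}\label{lem:rounds}
There are a flow $f$, positive on all links, and sets of ports $B_\ell\supseteq B_{\ell+1}$, for $\ell\in\Z$, with
\begin{equation}\label{eq:volume}
\sum_\ell 2^\ell\lambda(B_\ell)\le16.2\,L,
\end{equation}
for which the links can be partitioned into nonempty rounds as follows. Each round is {\em forward} or {\em backward} and has an integer {\em level}. Levels do not increase along the sequence, and at most three rounds share a level. In a round of level $\ell$:
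\begin{enumerate}[label=(\alph*),nosep]
\item every link has its in-port in $B_\ell$ if the round is forward, and its out-port in $B_\ell$ if the round is backward;
\item every port $e\notin B_\ell$ has $g'_e\ge\lambda_e/3$;
\item every link $(i,j)$ satisfies $f_{ij}\le36\cdot2^\ell A_{ij}\,g_{i^+}g_{j^-}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The positive flow of Lemma~\ref{lem:cone} is feasible for \eqref{eq:LP} with large enough $x,y$. Mixing a little of it into an optimal solution gives a solution of value at most $1.01L$ with $x,y>0$ and with $f$ positive on all links. Put $w_{i^+}=x_i/\lambda_i$ and $w_{j^-}=y_j/\lambda_j$. Then
\begin{equation}\label{eq:w}
\sum_e\lambda_ew_e\le1.01L,\qquad f_{ij}\le A_{ij}\lambda_i\lambda_j(w_{i^+}+w_{j^-}).
\end{equation}

Start from $S_\ell=\{e:w_e>2^{\ell-1}\}$, and repeatedly add any port that has more than $2/3$ of its weight on links to the current set. Let $B_\ell$ be the resulting closure. These sets are nested, and we bound them by the usual perimeter argument for bootstrap percolation. The weight leaving the current set starts at no more than $\lambda(S_\ell)$, and adding $e$ lowers it by at least $\lambda_e/3$. So $\lambda(B_\ell)\le4\lambda(S_\ell)$. Since $\sum_\ell2^\ell\lambda(S_\ell)\le4\sum_e\lambda_ew_e$, we get \eqref{eq:volume}.

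The level of a link is the largest $\ell$ such that $B_\ell$ contains one of its ports. Let $J$ be the set of in-ports $e\in B_\ell\setminus B_{\ell+1}$ whose links to ports outside $B_\ell$ weigh at most $\lambda_e/6$ in total. We split the links of level $\ell$ into three rounds, and omit any that is empty:
\begin{enumerate}[nosep]
\item a forward round, for the links with out-port outside $B_\ell$ and in-port in $J$;
\item a backward round, for the links with out-port in $B_\ell$;
\item a forward round, for the rest.
\end{enumerate}
Property (a) is immediate. Property (b) holds because $B_\ell$ is closed.

For (c), both ports of a link of level $\ell$ lie outside $B_{\ell+1}$. So both have $w_e\le2^\ell$, and both have weight at least $\lambda_e/3$ remaining when level $\ell$ begins. A port outside $B_\ell$ keeps this much throughout the level. An out-port in $B_\ell$ takes part only in round 2. An in-port in $J$ loses at most $\lambda_e/6$ in round 1 and takes no part in round 3. Any other in-port in $B_\ell\setminus B_{\ell+1}$ has weight more than $\lambda_e/6$ in round 3 itself. Thus $g_{i^+}\ge\lambda_i/3$ and $g_{j^-}\ge\lambda_j/6$ in the round that contains $(i,j)$, and (c) follows from \eqref{eq:w}.
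\end{proof}

\subsection{Fragments and their rates}

A {\em fragment} is a directed path of waiting nodes. Its {\em class} $F=(F^-,F^+)$ consists of the in-port of its first node and the out-port of its last node. There is one stage for each round. It receives fragments, joins them along the links of its round, and delivers the results to the next stage within the same time step. The first stage receives the arrivals as one-node fragments.

Fix a round, of level $\ell$. Suppose that class $F$ is delivered at rate $\rho(F)$, and consider only classes of positive rate. For classes with $F^+=i^+$ and $G^-=j^-$, let
\[
P(F,G)=\frac{f_{ij}\,\rho(G)}{g_{i^+}\,g_{j^-}}
\]
if $(i,j)$ is a link of this round or a later one, and let $P(F,G)=0$ otherwise. We say that $\rho$ {\em fits} the round if $P$ is irreducible and, for every port $e$, the classes with port $e$ have total rate $g_e$. In that case $P$ is stochastic and $\rho P=\rho$. The arrival rates fit the first round, since the type graph is strongly connected.

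Reversing all edges exchanges in-ports with out-ports and replaces $P$ by its time reversal. It therefore preserves fitting, and turns a backward round into a forward one. So we describe only forward rounds.

If the round is not the last, let $Q$ be obtained from $P$ by keeping only the entries that come from links of this round. In the last round let $Q=(1-\eta)P$, where $\eta=N^{-2/3}$. The row sums of $Q^d$ are $O(e^{-\Omega(d)})$ in the first case, by irreducibility, and $(1-\eta)^d$ in the second. Define
\[
\alpha(F)=\sum_GQ(F,G),\qquad \nu=\rho(P-Q),\qquad
\mu(F_0,\dots,F_d)=(1-\alpha(F_d))\prod_{k=1}^dQ(F_{k-1},F_k).
\]
For each $F_0$, $\mu$ is a probability distribution on the sequences that start with $F_0$. Since $\nu=\rho-\rho Q$,
\begin{equation}\label{eq:conserve}
\sum_{d\ge0}\nu Q^d=\rho.
\end{equation}

The stage will output {\em runs}, which are sequences of its input fragments joined into a path. Runs with class sequence $(F_0,\dots,F_d)$ should be output at rate $\nu(F_0)\mu(F_0,\dots,F_d)$. Such a run is a fragment of class $(F_0^-,F_d^+)$ for the next stage. Let $\rho'$ be the resulting rates of classes.

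\begin{lemma}\label{lem:fit}
If $\rho$ fits a round other than the last, then $\rho'$ fits the next round.
\end{lemma}

\begin{proof}
We have $\nu(G)=\rho(G)g'_{G^-}/g_{G^-}$ and $1-\alpha(F)=g'_{F^+}/g_{F^+}$. So the runs that begin with in-port $e$ have total rate $g'_e$. By \eqref{eq:conserve}, the runs that end with class $F$ have rate $\rho(F)(1-\alpha(F))$. So those that end with out-port $e$ also have total rate $g'_e$.

For irreducibility, take two class sequences of positive rate. The matrix $P-Q$ has a step out of the last class of the first sequence, and a step into the first class of the second. Join these two steps by a walk of $P$, and cut the whole walk at every step of $P-Q$. Each piece is a sequence of positive rate, and consecutive pieces are joined by links of later rounds.
\end{proof}

Call a class {\em slow} if it has a port in $B_\ell$, and {\em fast} otherwise. By Lemma~\ref{lem:rounds}(a), $Q(F,G)>0$ only if $G$ is slow. Together with (b), this shows that a fast class has $\nu(F)=\rho(F)$ and $\alpha(F)\le2/3$, and that the last round has no fast classes. By (c),
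\begin{equation}\label{eq:Qbound}
Q(F,G)\le36\cdot2^\ell A_{ij}\,\rho(G)\qquad\text{when }F^+=i^+\text{ and }G^-=j^-.
\end{equation}

\begin{definition}
A stream of node-disjoint fragments is {\em steady}, with rates $\rho$ and start $t_0$, if the following hold. Nothing is delivered up to time $t_0$. Every fragment has at most $\polylog N$ nodes and a class of positive rate. For all $F$ and all $t_0\le t\le H$, the number of fragments of class $F$ delivered by time $t$ is $\rho(F)(t-t_0)\pm O(N^{0.9})$.
\end{definition}

By Hoeffding's inequality, the arrivals are w.o.p.\ steady with start $0$.

\subsection{A single stage}

Divide the time after $t_0$ into {\em periods} of length $\tau=\lceil2000\cdot2^\ell N\rceil$. The stage stores every slow fragment that it receives. During periods 1 and 2 it outputs nothing, and it sets aside the fast fragments, which leave the pipeline.

In period $h\ge3$, a stored fragment is {\em young} if it was delivered in period $h-1$, and {\em old} if it was delivered earlier. These are the two {\em ages}. Slow fragments delivered during period $h$ are not used until period $h+1$. All fragments are unmarked at the start of each period.

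The basic operation is a {\em probe} from a fragment $u$, of class $F$, into one of the two ages. It has a target vector $a$ with $\sum_Ga(G)\le\frac34$ and $a(G)\le\frac98Q(F,G)$. For each $G$ with $a(G)>0$, it picks $m_G=\lceil\rho(G)\tau/5\rceil$ candidates uniformly from the unmarked fragments of class $G$ and of that age. Fragments that were already candidates for $u$ in this period are excluded. It then tests the pairs from the last node of $u$ to the first nodes of the candidates.

\begin{claim}\label{claim:probe}
If these pairs have not been tested before, the probe can return at most one out-neighbor of $u$, so that it returns one of class $G$ with probability exactly $a(G)$.
\end{claim}

\begin{proof}
Let $\pi_G$ be the probability that $u$ has an edge to a candidate of class $G$. With $i,j$ as in \eqref{eq:Qbound},
\[
\tfrac12pA_{ij}m_G\ge200\cdot2^\ell A_{ij}\rho(G)\ge4a(G),
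\]
and hence
\[
\pi_G\ge1-e^{-4a(G)}\ge\frac{a(G)}{1/4+a(G)}\ge\frac{a(G)}{1-\sum_{G'<G}a(G')}=:\beta_G.
\]
Go through the classes in order. If there is an edge to a candidate of class $G$, then with probability $\beta_G/\pi_G$ stop and return a uniformly random such candidate. By induction, class $G$ is reached with probability $1-\sum_{G'<G}a(G')$ and returned with probability $a(G)$.
\end{proof}

The procedure $\search(u)$ takes a young or old fragment $u$, of class $F$. It marks $u$ and makes up to two {\em tries}. A try probes from $u$ into the opposite age, with $a=\frac34Q(F,\cdot)$.
\begin{itemize}[nosep]
\item If the probe returns $v$, we call $\search(v)$. If that call returns a run, we return $u$ followed by the run.
\item If the probe returns nothing, then with probability $\frac23(1-\alpha(F))/(1-\frac34\alpha(F))$ we return the run consisting of $u$ alone.
\end{itemize}
If neither try returns a run, $\search(u)$ fails.

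From period 3 on, the stage launches searches of two kinds, each completed before the next begins.
\begin{itemize}[nosep]
\item When a fast fragment $u$ of class $F$ is delivered, we probe once from $u$ into a uniformly random age, with $a=\frac98Q(F,\cdot)$. This is allowed because $\alpha(F)\le2/3$. If the probe returns $v$ and $\search(v)$ returns a run, we output $u$ followed by that run. Otherwise we output $u$ alone.
\item For each slow class $F$, we launch $\lfloor\frac98\nu(F)n\rfloor$ searches in the first $n$ steps after period 2, for every $n$. Each picks a uniformly random age, calls \search\ on a uniformly random unmarked fragment of class $F$ and that age, and outputs the run if one is returned.
\end{itemize}
Marked fragments that are not output remain in storage. If there are ever too few fragments for one of the random choices, the stage halts for good.

No pair is tested twice. A fast fragment probes only once and is never a candidate. Within a period, a slow fragment is searched at most once, and its two tries use different candidates. A test between slow fragments always involves a young one, which took no part in earlier periods. Finally, different stages test different links. In particular, given the types, the input of a stage is independent of the edges that it tests.

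So, until it halts, the stage follows an {\em ideal process} in which each probe independently returns class $G$ with probability $a(G)$. The next lemma shows that backtracking introduces no bias in this process.

\begin{lemma}\label{lem:search}
In the ideal process, a call of \search\ on class $F$ terminates almost surely, and:
\begin{enumerate}[label=(\roman*),nosep]
\item it returns each class sequence $\sigma$ that starts with $F$ with probability $\frac89\mu(\sigma)$;
\item the expected number of calls on class $G$ at recursion depth $d$ is $Q^d(F,G)$;
\item the number of calls at any given depth exceeds $k$ with probability at most $9^{-k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Truncate the recursion at depth $D$, letting a call at that depth return a sample from $\mu$ with probability $8/9$ and fail otherwise. Suppose that (i) holds for the calls at depth $d+1$, and consider a try from class $F$ at depth $d$. It returns $(F)$ with probability $\frac23(1-\alpha(F))$. For $\sigma$ starting with $G$, it returns $(F,\sigma)$ with probability $\frac34Q(F,G)\cdot\frac89\mu(\sigma)=\frac23\mu(F,\sigma)$.

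A try therefore succeeds with probability $2/3$ whatever its class, and the expected number of tries is $4/3$. This gives (i) at depth $d$. It also shows that the call makes $\frac43\cdot\frac34Q(F,G)=Q(F,G)$ direct calls on class $G$ in expectation, which gives (ii). The probability of reaching depth $D$ is at most a row sum of $Q^D$, which tends to $0$, so we may remove the truncation.

For (iii), the calls at one depth occur one after another, and each succeeds with probability $8/9$ given the past. The first success ends the whole search.
\end{proof}

\begin{lemma}\label{lem:stage}
Condition on the input of a stage, and suppose that it is steady, with start $t_0$ and with rates that fit the round. Then:
\begin{enumerate}[label=(\roman*),nosep]
\item W.o.p.\ the stage does not halt and always stores $O(N)$ fragments. Unless the round is the last, its output is w.o.p.\ steady with rates $\rho'$ and start $t_0+2\tau$.
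\item Up to time $H$, each slow fragment spends at most $5\tau$ steps in the stage in expectation. A fast fragment spends none.
\item The last stage outputs $O(\eta H)$ runs. W.o.p., any $\lceil\log^2N\rceil$ consecutive fragments of any of these runs include every class.
\end{enumerate}
\end{lemma}

\begin{proof}
We first compute rates in the ideal process. By Lemma~\ref{lem:search}(i), a sequence $\sigma$ that starts with a slow class $F$ is output at rate $\frac98\nu(F)\cdot\frac89\mu(\sigma)=\nu(F)\mu(\sigma)$. A fast fragment of class $F$ is continued by a sequence $\sigma$ starting with $G$ with probability $\frac98Q(F,G)\cdot\frac89\mu(\sigma)=\mu(F,\sigma)$. It is output alone with the remaining probability $1-\alpha(F)$. So all runs are output at their intended rates.

By \eqref{eq:conserve}, fragments of a slow class $G$ then leave at rate $\rho(G)$. By \eqref{eq:conserve} and Lemma~\ref{lem:search}(ii), they are marked at rate $\frac98\rho(G)$. Each search starts at a uniformly random age, so both rates are split equally between the ages.

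The searches are independent. Let $D=\lceil\log^2N\rceil$, or $D=\lceil\eta^{-1}\log^2N\rceil$ in the last round. By Lemma~\ref{lem:search}, w.o.p.\ a search has depth less than $D$ and makes at most $D\log^2N$ calls. By the same tail bounds, ignoring larger searches changes expectations by $N^{-\omega(1)}$. There are $O(H)$ searches, and only $O(\eta H)$ in the last round. Apply Hoeffding's inequality to the number of outputs of each class, and to the numbers of marks and departures of each class and age. W.o.p., on every time interval, each is within $\sqrt{H/\eta}\,\polylog N=o(N^{0.9})$ of its mean. Since the input is steady, each is then within $O(N^{0.9})$ of its rate times the length of the interval.

Assume this event, and suppose that the stage has not halted before period $h$. Up to an error of $O(N^{0.9})$, the period starts with $\rho(G)\tau$ young fragments of each slow class $G$, and with $\rho(G)(h-2)\tau-\rho(G)(h-3)\tau=\rho(G)\tau$ old ones. It marks $\frac9{16}\rho(G)\tau$ of each age. Since $\frac7{16}>\frac25$, more than $2m_G$ of each age remain unmarked, and the stage does not halt. In a round other than the last, w.o.p.\ every run has $O(\log^2N)$ fragments, and hence at most $\polylog N$ nodes. This proves (i).

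For (ii), condition on the history up to the start of a full period, and suppose that the counts at that time are as above. W.o.p.\ the period outputs a fraction $1/2-o(1)$ of each class and age. Its law is invariant under permuting the fragments of one class and age, because all the pairs it may test are untested. So each such fragment leaves with probability $1/2-o(1)$, regardless of its size or history. A fragment waits at most $2\tau$ steps before it can be used. Its expected stay is therefore at most $(4+o(1))\tau+HN^{-\omega(1)}\le5\tau$.

For (iii), given the length of a run in the last round, its classes form a Markov chain with the fixed irreducible matrix $P$. Such a chain misses a given class for $k$ steps with probability $O(e^{-\Omega(k)})$, and a union bound finishes the proof.
\end{proof}

\subsection{Total waiting in the pipeline}

By Lemmas~\ref{lem:fit} and~\ref{lem:stage} and induction over the $O(1)$ rounds, w.o.p.\ every stage has a steady input whose rates fit its round. We can now add up the delays.

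\begin{lemma}\label{lem:cost}
The expected total time that nodes spend stored in the stages is at most
\[
(972000+o(1))\,LNH.
\]
\end{lemma}

\begin{proof}
Consider a node of a slow fragment in a stage of level $\ell$. If it is alone in its fragment, one of its ports is in $B_\ell$. Otherwise it is an endpoint of an edge chosen in a round of level at least $\ell$, and by Lemma~\ref{lem:rounds}(a) that edge uses a port in $B_\ell$. Each port of each node accounts in this way for at most two nodes: the node itself, and its neighbor on that side. So the slow fragments of the stage contain at most $2H\lambda(B_\ell)$ nodes in expectation.

The sizes of these fragments are determined by the input of the stage, so Lemma~\ref{lem:stage}(ii) applies to each of their nodes. Inputs that are not steady contribute $o(1)$. With at most three stages per level, the total is at most
\[
(1+o(1))\sum_\ell3\cdot2H\lambda(B_\ell)\cdot5\cdot2000\cdot2^\ell N,
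\]
and the lemma follows from \eqref{eq:volume}.
\end{proof}

\section{Combined {\tt Pipeline-Clear} algorithm}\label{sec:combined}

It remains to join the runs of the last stage into one path, and to serve the nodes that are set aside. We use a layer of share $1/2$ for \pipe, a layer of share $1/4$ for joining, and two families of layers of shares $1/(16r^2)$ for two calls of \clear. The shares sum to less than $1$. Fix a link $(i,j)$ of the last round, and let $n_0=\lceil N^{0.6}\rceil$.

The algorithm works in {\em epochs}. Each starts with an empty queue and has four steps.
\begin{enumerate}
\item Feed the arrivals to \pipe\ until its last stage completes period 2. This takes $O(N)$ time steps, and no stage sets anything aside afterwards.
\item Suspend \pipe, stopping its clock. Call \clear\ on the nodes that were set aside. Serve the returned path except for its last $n_0$ nodes, which form the {\em tail}.
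\item Resume \pipe\ until it has received $H$ arrivals in all. Suppose that its last stage outputs a run of at least $2n_0$ fragments. Look in the joining layer for an edge $u\to v$ from a type-$i$ node of the tail to a type-$j$ node in the first $n_0$ fragments of the run. Serve the tail up to $u$, and then the run from $v$ on, except for its last $n_0$ fragments. These become the new tail. Set aside the skipped nodes, and also any run that is too short or has no such edge.
\item Call \clear\ on all waiting nodes, and serve the whole returned path.
\end{enumerate}

\begin{theorem}\label{thm:main}
For every market that satisfies the strict Hall condition there is a $p_0>0$ such that, for all $p\le p_0$ and all $T\ge p^{-1.1}$, {\tt Pipeline-Clear} has
\[
W_T\le10^6\,\frac Lp.
\]
For a fixed market, its expected running time per epoch is polynomial in $1/p$.
\end{theorem}

\begin{proof}
Every pair tested in an epoch ends at a node that arrived in that epoch, so the earlier epochs matter only through the type of $v^e$. We bound the expected sum of $q_t$ over one epoch.

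By Lemmas~\ref{lem:clear} and~\ref{lem:stage}(iii), w.o.p.\ every tail has at least $N^{0.55}$ nodes of type $i$, and the first $n_0$ fragments of every long enough run have at least $N^{0.55}$ nodes of type $j$. This gives $N^{1.1}$ untested pairs, each an edge with probability $\Omega(1/N)$. So w.o.p.\ every joining edge is found. Each run then causes at most $n_0\polylog N$ nodes to be set aside, and the total in step 3 is at most
\[
\eta H\,n_0\polylog N=N^{-2/3+1.01+0.6}\polylog N=o(N).
\]
The tail also has $o(N)$ nodes. Thus the nodes outside the stages contribute $o(NH)$ during step 3. The nodes inside the stages are covered by Lemma~\ref{lem:cost}.

Step 1 contributes $O(N^2)$. By Lemma~\ref{lem:stage}(i), w.o.p.\ at most $N\polylog N$ nodes are waiting when step 2 or step 4 begins. By Lemma~\ref{lem:clear}, these steps then contribute $N^2\polylog N=o(NH)$ in expectation. Even if one of the w.o.p.\ events fails, at most $H+n_0$ nodes wait during steps 1 and 3. So Lemma~\ref{lem:clear} bounds the contribution of all failures by $N^{O(1)}N^{-\omega(1)}$.

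An epoch therefore contributes at most $(972000+o(1))LNH$ in expectation. It lasts at least $H$ steps, so the first $T$ steps are covered by the first $\lceil T/H\rceil$ epochs. Hence
\[
W_T\le(1+H/T)(972000+o(1))LN,
\]
which is at most $10^6LN$ for $T\ge N^{1.1}$ and large $N$.

\pipe\ searches each fragment at most once per period, so it runs in polynomial time. An attempt of \clear\ takes time $O(M_r^3)$, and Lemma~\ref{lem:clear} bounds the expected total.
\end{proof}

\begin{corollary}\label{cor:main}
For every market and every $p$, $\opt$ is finite if and only if the strict Hall condition holds. If it holds and $p$ is small enough in terms of the market, then
\[
\frac L{2p}-\frac12\le\opt\le10^6\,\frac Lp,
\]
and $\opt$ is at most $4\cdot10^6$ times $\liminf_TW_T$ for every unpaired mechanism with at most $L/(2p)$ altruistic donors.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:lower}, \ref{thm:unstable} and~\ref{thm:main}. For finiteness when $p>p_0$, keep each edge with probability $p_0/p$.
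\end{proof}

\section{Blood types}

The threshold $p_0$ depends on the market, so Corollary~\ref{cor:main} does not say how small the surplus of O-donors can be for a given $p$. We now determine this.

Write $X\preceq Y$ if blood type $X$ can donate to blood type $Y$. Thus $\bO\prec\bA\prec\bAB$ and $\bO\prec\bB\prec\bAB$. A node has type $(X,Y)$ if its patient has blood type $X$ and its donor has blood type $Y$. A blood-compatible donation is an edge with probability $p$, and other donations are impossible. Let $\pat$ and $\don$ be the distributions of the patient's and the donor's blood type. Define
\[
\varepsilon=\min_S\big(\don(S)-\pat(S)\big),
\]
where $S$ ranges over the nonempty proper down-closed sets $\{\bO\}$, $\{\bO,\bA\}$, $\{\bO,\bB\}$ and $\{\bO,\bA,\bB\}$.

\begin{theorem}\label{thm:abo}
Suppose that each of the sixteen types has frequency at least $\gamma>0$, and that the altruistic donor has blood type $\bO$. If $\varepsilon\le0$, then $\opt=\infty$. If $\varepsilon>0$, then for every $p\in(0,1]$,
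\[
\opt=\Theta\Big(\frac1p+\frac1\varepsilon\Big),
\]
with constants that depend only on $\gamma$.
\end{theorem}

\begin{proof}
Let $S$ attain the minimum. Donors outside $S$ can give only to patients outside $S$. So if $\varepsilon\le0$, the types whose donor is outside $S$ violate the strict Hall condition, and Theorem~\ref{thm:unstable} applies. Assume from now on that $\varepsilon>0$.

{\em Lower bound.} Summing the inequalities in \eqref{eq:LP} gives $L\ge1$, so $\opt\ge\frac1{2p}-\frac12$. Next, let $Z_t$ be the number of waiting patients in $S$ minus the number of unused donors in $S$. Then $-q_t-1\le Z_t\le q_t$, and no transplant decreases $Z_t$. An arrival changes $Z_t$ by a step in $\{-1,0,1\}$ of mean $-\varepsilon$, which takes each of the values $\pm1$ with probability at least $\gamma$.

Let $\xi$ be the sum of the $n=\lceil2/\varepsilon^2\rceil$ steps after time $t$. Then $q_t+q_{t+n}\ge\xi-1$. If $n$ is large, the Berry--Esseen theorem gives $\Pr[\xi\ge2\sqrt n]=\Omega(1)$. If $n$ is bounded, then $\xi=n\ge2$ with probability $\Omega(1)$. In both cases $\E[q_t+q_{t+n}]=\Omega(1/\varepsilon)$. Together the two bounds give $\opt=\Omega(1/p+1/\varepsilon)$.

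{\em Upper bound.} We first form groups of nodes using blood types alone, then build a path for each group, and finally join these paths.

View a node of type $(X,Y)$ as an arc $X\to Y$ on the four blood types. We also allow {\em dummy} arcs $X\to Y$ for $X\prec Y$. Deleting the dummies from a closed walk from $\bO$ to $\bO$ leaves a blood-compatible sequence of nodes whose last donor has type $\bO$. Divide time into blocks of $b=O(1)$ steps, so that with probability at least $1/2$ a block contains four nodes that form the cycle $\bO\to\bA\to\bB\to\bAB\to\bO$. We call this cycle a {\em hub}.

We maintain a multigraph $\mathcal M$, initially empty, with $|\mathcal M|$ arcs. Let $d_X$ be the in-degree minus the out-degree of $X$. At the end of a block we do the following.
\begin{enumerate}[nosep]
\item If the block contains a hub, greedily remove up to $24b$ simple cycles (possibly loops) from $\mathcal M$, and splice them into the hub. Release the nodes of this closed walk, read from $\bO$ to $\bO$, as a {\em group}.
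\item For each of the five pairs $X\prec Y$ that had $d_X>d_Y$ at the start of the block, add $2b$ dummies $X\to Y$ to $\mathcal M$. Also add the unreleased nodes of the block.
\end{enumerate}
Cycles and hubs do not affect $d$. So the expected change of $\|d\|_2^2$ in a block is
\[
2b\Big(\langle d,\don-\pat\rangle-2\sum_{X\prec Y}\max(d_X-d_Y,0)\Big)+O(1).
\]
Let $S_s=\{X:d_X\le s\}$. The expression in parentheses is the integral, over $\min d\le s<\max d$, of
\[
\pat(S_s)-\don(S_s)-2\,\big|\{(X,Y):X\prec Y,\ X\notin S_s,\ Y\in S_s\}\big|.
\]
This is at most $-\varepsilon$ if $S_s$ is down-closed, and at most $-1$ otherwise. Since $\sum_Xd_X=0$, the drift is at most $-2b\varepsilon\|d\|_\infty+O(1)$. Summing over the blocks shows that the time average of $\E\|d\|_1$ is $O(1/\varepsilon)$.

An acyclic multigraph on four vertices with imbalance $d$ is a union of $\|d\|_1/2$ paths, and so has at most $\frac32\|d\|_1$ arcs. Therefore, when $|\mathcal M|>\frac32\|d\|_1+96b$, a hub removes at least $24b$ arcs. A block adds at most $11b$ arcs, so in this case $|\mathcal M|$ falls by at least $b$ in expectation. In every state, then, the drift of $|\mathcal M|^2$ is at most $-2b|\mathcal M|+O(\|d\|_1+1)$. It follows that on average $O(1/\varepsilon)$ nodes are waiting to be released.

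Groups have bounded length, so they have $O(1)$ possible type sequences. We pool the groups with the same sequence and build their paths one position at a time. Whenever a path through the first $k$ positions is completed, we hand it to the $k$th {\em matcher} of that sequence, together with a released node for position $k+1$. The matcher tests the new path against the nodes it already holds, and the new node against the paths it already holds. It joins each of them to a partner if it can, and holds it otherwise.

A matcher always holds equally many paths and nodes, say $z$. With each input, $z$ rises by one with probability $(1-p)^{2z}$ and falls by one with probability $(1-(1-p)^z)^2$. For $z\ge2/p$ these are at most $0.02$ and at least $0.7$. Comparison with a reflected random walk gives $\E[z]=O(1/p)$ after any number of inputs. The input times of a matcher are independent of the edges it tests, so the bound also holds at every time $t$. The number of groups released minus the number of full paths completed is the sum of the values $z$. Hence this part holds $O(1/p)$ nodes in expectation.

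Each full path ends with a donor of type $\bO$, and no pair from its last node has been tested. So the full paths behave as the arrivals of a one-type market with edge probability $p$, and their arrival times are independent of its edges. By Lemma~\ref{lem:onetype}, we can serve them so that at every time $O(1/p)$ of them are waiting in expectation. Each has $O(1)$ nodes, so the three parts add up to $O(1/\varepsilon+1/p)$.
\end{proof}

For example, fix a distribution $\pat$ with full support. Suppose that each patient, with probability $\theta\le1/2$, is persuaded to bring an O-donor, and otherwise brings a donor drawn independently from $\pat$. Then $\varepsilon=\theta\cdot\pat(\bAB)$, and the optimal expected waiting time is $\Theta(1/p+1/\theta)$. To recover the $O(1/p)$ bound of \cite{BM20}, it is necessary and sufficient that $\theta=\Omega(p)$.

\section{Future Directions}

Our main theorem concerns a fixed market with independent edges, as $p$ tends to zero. Its constant is large and its threshold $p_0$ can be tiny, so the algorithm is not meant for direct use. It would be interesting to find the true worst-case ratio between one chain and unpaired exchange, and a simple rule that comes close to it.

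Theorem~\ref{thm:abo} shows that the restriction to small $p$ cannot simply be dropped, since the waiting time diverges as the Hall slack vanishes. A natural question is what should be added to $L/p$ to describe every market at every $p$. Finally, we bound only the average waiting time. The pipeline delays a few easy pairs in order to serve hard ones, and we do not know which combinations of per-type waiting times a single chain can achieve.

\newpage
\appendix

\section{Templates}\label{app:cone}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
No nonempty proper set $S$ has $\Gamma(S)\subseteq S$. So the type graph is strongly connected, and $\Gamma([K])=[K]$.

Let $\mathcal C$ be the cone generated by the indicator vectors of the simple cycles of the type graph, including loops. A vector $z\ge0$ lies in $\mathcal C$ exactly when some nonnegative matrix supported on the links has row and column sums $z$. By the max-flow min-cut theorem, this happens exactly when $z(\Gamma(S))\ge z(S)$ for all $S$. Hence $\lambda$ is in the interior of $\mathcal C$. We can therefore write $\lambda$ as a combination of all the simple cycles with positive coefficients. Every link lies on a cycle, so this gives a flow that is positive on every link.

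By the integrality of flows, each integer point of $\mathcal C$ is an integer combination of cycle vectors. Since $\mathcal C$ contains arbitrarily large balls, the cycle vectors generate $\Z^K$ as a group.

Splicing any number of copies of a cycle into a template gives another template. So the vectors $\chi_\sigma$ also generate $\Z^K$, and the closure of their cone contains $\mathcal C$. We may thus choose a finite set $\mathcal T$ of templates whose vectors generate $\Z^K$ and whose cone has $\lambda$ in its interior.

For small $\kappa$, every $z$ as in the lemma is a real combination of these vectors with all coefficients at least $2\kappa n$. Round the coefficients down. The remainder is one of finitely many integer vectors, so it is an integer combination of the same vectors with bounded coefficients. Adding this combination leaves every coefficient at least $\kappa n$ when $n$ is large.
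\end{proof}

\section{Long paths with one type}

The following lemma is essentially the guarantee of the {\tt Batch} algorithm of \cite{BM20}. We include a proof because we need the bound at every time, and not only on average.

\begin{lemma}\label{lem:onetype}
With one type and edge probability $p\in(0,1]$, some algorithm has $\E[q_t]=O(1/p)$ for every $t$, with an absolute constant.
\end{lemma}

\begin{proof}
Use phases of $m=100\lceil c/p\rceil$ arrivals, for a large constant $c$. At the end of a phase, do nothing unless at least $m$ nodes from earlier phases are waiting. Otherwise, put $m$ of them and $v^e$ on one side, and the $m$ new nodes on the other. No pair between the sides has been tested.

Run a DFS from $v^e$ in which each node may make two probes. A probe from the top of the stack tests $m/100$ unvisited nodes of the other side that were not yet tested from it, and pushes an out-neighbor if it finds one. A top node with no probes left is popped. After $1.6m$ probes we serve the stack. If the search cannot continue that long, we serve nothing.

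Probes fail independently, with probability at most $e^{-c}$. For large $c$, with probability at least $0.9$ there are at most $k/100$ failures among the first $k$ probes, for every $k$. Assume this event. A popped subtree with $s$ nodes has made $2s$ probes, of which $s+1$ failed. So the root is never popped, and at most $0.016m$ nodes are popped in all. The stack alternates between the sides, so at most $0.9m$ nodes of each side are visited, and every probe has enough nodes to test. The final stack has at least $1.6m-0.032m\ge1.5m$ waiting nodes.

Let $n_h$ be the queue size after phase $h$. We always have $n_{h+1}\le n_h+m$. If $n_h\ge m$, then $n_{h+1}\le n_h-m/2$ with conditional probability at least $0.9$. Since $0.9e^{-1/2}+0.1e<0.82$,
\[
\E[e^{n_{h+1}/m}]\le0.82\,\E[e^{n_h/m}]+e^2.
\]
So $\E[n_h]=O(m)$ for all $h$. Within a phase the queue grows by at most $m$.
\end{proof}

\end{document}
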